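# Hybrid algorithm with forward–backward steps of arbitrary length and the exact cost of a long step

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be $\alpha$-inverse strongly monotone and $B$ maximal monotone in a Hilbert space, and suppose that $A+B$ has a zero. The hybrid algorithm of Zhang and Jiang uses these operators only through the forward–backward mapping $T=(I+rB)^{-1}(I-rA)$, with $r\le 2\alpha$. We ask how long the step can be before the values of $T$ cease to lead to a solution, and show that there is no threshold. Given any bound $s\ge2$ for $r/\alpha$, Halpern's iteration applied to a suitable finite moving average converges strongly to the nearest zero. We also determine the cost. In infinite dimensions, the least worst-case residual $\|x-Tx\|$ attainable by a deterministic method with $N$ evaluations of $T$, per unit of initial distance, is asymptotic as $N\to\infty$ to
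$$\frac{2}{N\sqrt{s-1}}\Big(\sum_{n\in\mathbb Z}(-1)^nq^{n^2}\Big)^{-2},\qquad q=\frac{\sqrt{s-1}-1}{\sqrt{s-1}+1}.$$
The coefficient of $1/N$ equals $2$ at $s=2$ and grows like $e^{\pi^2\sqrt s/4}/(\pi s)$. As a consequence, we obtain a hybrid algorithm for common solutions with a uniformly closed family of quasi-nonexpansive mappings, valid for all steps that are bounded and bounded away from zero.

**Keywords:** Forward–backward mapping, Hybrid algorithm, Halpern iteration, Quasi-nonexpansive mappings, Oracle complexity

**Mathematics Subject Classification:** 47H05, 47H09, 47J25, 30C20

## Introduction and preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $B$ be a maximal monotone operator whose domain lies in $C$, and let $A:C\to H$ be $\alpha$-inverse strongly monotone, that is,
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in C.$$
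We consider the problem
$$\text{find a point of}\quad Z=(A+B)^{-1}(0),$$
and always assume $Z\ne\emptyset$. The set $Z$ is closed and convex. For every $r>0$ it is the fixed point set $F(T_r)$ of the forward–backward mapping
$$T_r=(I+rB)^{-1}(I-rA):C\to C.$$

A mapping $S:C\to C$ is *quasi-nonexpansive* if it has a fixed point and $\|Sx-p\|\le\|x-p\|$ for $x\in C$, $p\in F(S)$. A sequence $\{S_n\}$ is *uniformly closed* if $x_n\to p$ and $x_n-S_nx_n\to0$ imply $p\in\bigcap_nF(S_n)$.

Hecai (2013) sought a point of $Z\cap F(S)$ by the shrinking projection method of Takahashi et al. (2008). That algorithm sees only the composite $ST_{r_n}$, and it requires $\sup r_n<2\alpha$. Zhang and Jiang (2016) modified it by using the intermediate point $T_{r_n}x_n$ as well.

**Theorem 1** (Zhang and Jiang 2016) *Let $\{S_n\}$ be a uniformly closed sequence of quasi-nonexpansive self-mappings of $C$ with $F=Z\cap\bigcap_nF(S_n)\neq\emptyset$. Let $\inf r_n>0$, $r_n\le2\alpha$, $\alpha_n\in[0,1)$ and $\limsup\alpha_n<1$. Then the sequence given by $x_1\in C_1=C$ and*
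$$\begin{cases}z_n=T_{r_n}x_n,\qquad y_n=\alpha_nz_n+(1-\alpha_n)S_nz_n,\\ C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|z_n-z\|\le\|x_n-z\|\},\\ x_{n+1}=P_{C_{n+1}}x_1\end{cases}$$
*converges strongly to $P_Fx_1$.*

Here $P$ denotes the metric projection, and the inequalities defining $C_{n+1}$ are in the order used in their proof.

The gain in step size appears to be the single value $2\alpha$. However, from that value on, the composite $ST_r$ may contain no information about the solution (Example 10). The intermediate point therefore overcomes a real obstruction, which suggests a question. *How long can the step be once the intermediate point is available, and what does a long step cost?*

The known answers cover a bounded range of $s=r/\alpha$.

- For $s<4$ the mapping $T_r$ is conically averaged, so a relaxation of it is nonexpansive; see Giselsson (2021), Giselsson and Moursi (2021) and Bartz et al. (2022). For $C=H$, Lieder's (2021) estimate for Halpern's (1967) iteration then bounds the residual by $4/((4-s)(N+1))$ times the initial distance.
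- At $s=2$ this bound is optimal, by Park and Ryu (2022).
- For $s>4$ the operator $I-T_r$ need not be monotone. It is $s$-Lipschitz and $(s/4-1)$-cohypomonotone. These constants meet the condition of Alacaoglu et al. (2024) only when $s<2+2\sqrt2$.

We show that every step can be handled by convex combinations alone (Theorem 6). We find the optimal asymptotic constant for every $s\ge2$ (Theorem 7), and we obtain a version of Theorem 1 for arbitrarily large bounded steps (Theorem 8).

**Definition 2** For $s\ge2$, let $\mathcal T_s$ be the class of all mappings $T_r$ as above with $0<r\le s\alpha$. A *method with $N$ evaluations* is given $C$, $s$ and $u\in C$. It evaluates $T$ at $N$ points of $C$, each chosen deterministically from the earlier answers, and returns $\bar x\in C$. For $H=\ell^2$, let $E_N(s)$ be the infimum of the numbers $E$ for which some such method guarantees
$$\|\bar x-T\bar x\|\le E\,d(u,Z)\qquad\text{for all }T\in\mathcal T_s.$$

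Thus a method can neither shorten the step nor evaluate the two factors of $T$ separately. Put
$$\mu(s)=\frac1{\sqrt{s-1}\;\vartheta_4(q)^2},\qquad \vartheta_4(q)=\sum_{n\in\mathbb Z}(-1)^nq^{n^2},\qquad q=\frac{\sqrt{s-1}-1}{\sqrt{s-1}+1}.\tag{1}$$

Our proofs draw on several earlier ideas. Taking iteration weights from a conformal map is classical for linear systems (Eiermann et al. 1985). The curve in our lower bound is of the kind that Huang et al. (2020) found for compositions of averaged operators. Summing monotonicity inequalities in the frequency domain is the multiplier method of Zames and Falb (1968), applied to algorithms by Lessard et al. (2016) and Zhang et al. (2021). Our weighted estimate is modelled on the continuous-time energies of Suh et al. (2023). The new point is that the conformal map which is optimal for linear problems also supplies multipliers valid for all nonlinear ones.

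We need three lemmas. On triples of vectors in $H$, or in its complexification, define
$$Q_A(x,a,z)=\operatorname{Re}\langle x,a\rangle-\tfrac1s\|a\|^2,\qquad Q_B(x,a,z)=\operatorname{Re}\langle z,x-a-z\rangle .$$
For $T=T_r\in\mathcal T_s$ write $X(x)=(x,rAx,Tx)$. The assumptions on $A$ and $B$ give
$$Q_A(X(x)-X(x'))\ge0,\qquad Q_B(X(x)-X(x'))\ge0,\qquad x,x'\in C.\tag{2}$$
Maximizing over $a$ shows that, for every $m>0$,
$$\tfrac1mQ_A(x,a,z)+Q_B(x,a,z)\le\operatorname{Re}\langle z,x-z\rangle+\tfrac s{4m}\|x-mz\|^2.\tag{3}$$
We also use the half-space
$$\Omega_T(x)=\{p\in H:\langle x-Tx,Tx-p\rangle\ge-\tfrac s4\|x-Tx\|^2\},$$
which Giselsson (2021) used for $s<4$. For $s\ge4$ it contains $x$, so it no longer separates $x$ from $Z$.

**Lemma 3** *Let $T\in\mathcal T_s$.*

(a) *$T$ is $(s-1)$-Lipschitz.*

(b) *If $x\in C$ and $p\in Z$, then $p\in\Omega_T(x)$ and $\|Tx-p\|^2\le\|x-p\|^2+s\|x-Tx\|^2$.*

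(c) *If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $x\in Z$.*

*Proof* The first inequality in (2) says that $rA-\frac s2I$ is $\frac s2$-Lipschitz, which gives (a). Part (b) follows from (2) and (3) with $m=1$.

For (c), fix $p\in Z$ and put $v_n=x_n-Tx_n$ and $a_n=r(Ax_n-Ap)$. Adding the inequalities (2) gives
$$\|a_n\|^2/s\le\langle v_n,a_n+Tx_n-p\rangle\to0.$$
So $Ax_n$ converges strongly, and hence $\alpha\|Ax_n-Ax\|^2\le\langle Ax_n-Ax,x_n-x\rangle\to0$. Now $v_n/r-Ax_n\in B(Tx_n)$, and the graph of $B$ is sequentially weak–strong closed. Therefore $-Ax\in Bx$. □

The last passage to the limit is of the kind that Zhang and Jiang questioned in Hecai's proof. It is legitimate here because one factor of the inner product converges strongly.

Consider the ellipse, with a focus at $0$,
$$\mathcal E_s=\{w\in\mathbb C:\tfrac s2|w|-(\tfrac s2-1)\operatorname{Re}w<1\}.$$
Let $G(\zeta)=\sum_{k\ge1}G_k\zeta^k$ map the unit disc conformally onto $\mathcal E_s$, with $G(0)=0$ and $G(1)=1$. It extends analytically across the unit circle. For $s=2$ it is the identity. The elliptic function formula for $G$ goes back to Schwarz; for positivity of the Taylor coefficients of such maps see Kanas and Sugawa (2006).

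**Lemma 4** *We have $G'(1)=\mu(s)$. If $s>2$, then $G_k\ge0$, $G_1>0$, and on $|\zeta|=1$*
$$\frac1{|G|}-1=\sum_{k\ge1}c_k|1-\zeta^k|^2,\qquad 1-|G|=\sum_{k\ge1}d_k|1-\zeta^k|^2,\tag{4}$$
*where $c_k,d_k\ge0$ decay geometrically and $c_1,d_1>0$.*

*Proof* The case $s=2$ is clear, so let $s>2$. Define $\eta>0$ by $\tanh\eta=(s-1)^{-1/2}$, so that $q=e^{-2\eta}$. The foci of $\mathcal E_s$ are $0$ and $\kappa=\cosh^{-2}\eta$.

Let $\mathbf k'$ and $\mathbf K$ be the complementary modulus and the complete elliptic integral for the nome $q$. We use the following standard facts (Whittaker and Watson 1927, Chapters 21–22). First, $2\mathbf k'\mathbf K/\pi=\vartheta_4(q)^2$. Second,
$$y=\mathbf k'^2\operatorname{sd}^2(2\mathbf Kt/\pi)$$
maps the rectangle $0<\operatorname{Re}t<\pi/2$, $0<\operatorname{Im}t<\eta$ conformally onto the upper half-plane, and sends $0,\ \pi/2,\ \pi/2+i\eta$ to $0,1,\infty$. Denote its inverse by $t(y)$.

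The function $\kappa\cos^2(t-i\eta)$ maps the rectangle onto the upper half of $\mathcal E_s$. The function $(2-\zeta-\zeta^{-1})/4$ maps the upper half-disc onto the upper half-plane. Their composite through $t(y)$ is real on the diameter and fixes $0$ and $1$. By reflection, on the upper half-disc,
$$G(\zeta)=\kappa\cos^2\big(t(y)-i\eta\big),\qquad y=(2-\zeta-\zeta^{-1})/4.$$
For $\zeta=e^{i\omega}$ with $0\le\omega\le\pi$, we have $y=\sin^2(\omega/2)$ and $t$ is real. At $\omega=0$,
$$\frac{dt}{d\omega}=\frac{\pi}{4\mathbf k'\mathbf K},\qquad \Big|\frac{dG}{dt}\Big|=2\tanh\eta.$$
Since $G'(1)>0$, this gives $G'(1)=\mu(s)$.

On the circle, $|G|=1-\psi(y)$, where $\psi(y)=\kappa\sin^2t(y)$. The function $\psi$ maps the upper half-plane into itself. It continues analytically across $(0,\infty)$, takes values in $(0,1)$ there, and satisfies $\psi(0+)=0$. Hence $\psi$ and $\psi/(1-\psi)$ both preserve the upper half-plane, are positive on $(0,\infty)$ and vanish at $0$. Every such function has the form
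$$cy+\int_{(0,\infty)}\frac y{y+\lambda}\,\sigma(d\lambda)$$
with $c\ge0$ and a positive measure $\sigma$ (Schilling et al. 2012, Theorem 6.2).

For $y=\sin^2(\omega/2)$, the function $1-y/(y+\lambda)$ is a positive multiple of a Poisson kernel with parameter in $(0,1)$. So the left sides of (4) have nonpositive Fourier coefficients at nonzero indices, and negative ones at index $1$. They are also even and real analytic, and they vanish at $\omega=0$. This proves (4).

Finally, the equation of the ellipse gives $1-|G|=(1-2/s)\operatorname{Re}(1-G)$. Hence $2d_k=(1-2/s)G_k$. □

Write $\chi_k(\zeta)=|1+\zeta+\dots+\zeta^{k-1}|^2$.

**Lemma 5** *Let $s\ge2$ and $b>\mu(s)$. There are a polynomial $g(\zeta)=\sum_{k=1}^Lg_k\zeta^k$ with*
$$g_k\ge0,\qquad g(1)=1,\qquad \nu:=g'(1)<b,$$
*constants $\delta,M>0$, and two pairs of functions*
$$(P_1,R_1)=\Big(1+\sum_{k=1}^Lc_k|1-\zeta^k|^2,\ 1\Big),\qquad (P_2,R_2)=\Big(\sum_{k=1}^Lc'_k\chi_k,\ \sum_{k=1}^Ld'_k\chi_k\Big)$$
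*with nonnegative coefficients, such that the following holds. For $i=1,2$, $|\zeta|=1$ and every complex triple $X=(g(\zeta)z+f,a,z)$,*
$$P_iQ_A(X)+R_iQ_B(X)\le\operatorname{Re}\langle z,f\rangle+M\|f\|^2-\delta|1-\zeta|^2\|z\|^2.\tag{5}$$

*Proof* By continuity choose $s'>s$ with $\mu(s')<b$. Take $G,c_k,d_k$ from Lemma 4 for $s'$. Put
$$\Phi(m,w)=\operatorname{Re}w-1+\tfrac s{4m}|w-m|^2.$$
On the unit circle, the equation of $\partial\mathcal E_{s'}$ reads $\frac{s'}{4|G|}\big|G-|G|\big|^2=1-\operatorname{Re}G$. Therefore
$$\Phi(|G|,G)=-(1-s/s')(1-\operatorname{Re}G)\le-2\delta_0|1-\zeta|^2,\qquad \delta_0=(1-s/s')G_1/4.$$

For $k\le L$, take $g_k,c'_k,d'_k$ proportional to $G_k,c_k,d_k$, normalized by $g(1)=P_2(1)=R_2(1)=1$. The functions $P_i$ and $R_i$ are strictly positive. Let $m_i=R_i/P_i$.

As $L\to\infty$, geometric decay and (4) give $g\to G$ and $m_i\to|G|$ in $C^2$ of the circle. For $m_2$ we use $|1-\zeta^k|^2=|1-\zeta|^2\chi_k$. It shows that $\sum d_k\chi_k/\sum c_k\chi_k=|G|$, and in particular that these two sums agree at $\zeta=1$.

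The functions $\Phi(m_i,g)$ and $\Phi(|G|,G)$ are even in $\omega$ and vanish at $0$. So for large $L$ we have $\nu<b$ and $\Phi(m_i,g)\le-\delta_0|1-\zeta|^2$.

By (3), the left side of (5) is at most
$$R_i\Big[\Phi(m_i,g)\|z\|^2+\operatorname{Re}\langle z,f\rangle+\tfrac s{2m_i}\operatorname{Re}\langle(g-m_i)z,f\rangle+\tfrac s{4m_i}\|f\|^2\Big].$$
Both $R_i-1$ and $g-m_i$ are $O(|1-\zeta|)$, so Young's inequality gives (5). □

## Main results

The following iteration combines a mean value process in the sense of Mann (1953) with Halpern's anchor. It uses one evaluation of $T$ per step and stores a fixed number of vectors.

**Theorem 6** *Let $s\ge2$ and $b>\mu(s)$, and take $g_1,\dots,g_L$ from Lemma 5. For $T\in\mathcal T_s$ and $u\in C$, put $y_n=u$ for $n\le0$ and*
$$\begin{cases}x_n=\sum_{k=1}^Lg_ky_{n-k},\\[2pt] y_n=\dfrac b{n+b}\,u+\dfrac n{n+b}\,Tx_n,\qquad n\ge1.\end{cases}\tag{6}$$
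*There are numbers $\varepsilon_N\to0$, an integer $\ell$ and a constant $c$, independent of $H,C,T,u$, such that:*

(i) $\displaystyle\min_{1\le n\le N}\|x_n-Tx_n\|\le\frac{2b+\varepsilon_N}N\,d(u,Z)$ *for all $N\ge1$;*

(ii) *the polyhedron $D_T(u)=\bigcap_{n=1}^{\ell}\Omega_T(x_n)$ contains $Z$, and $\|u-Tu\|\le c\|u-p\|$ for all $p\in D_T(u)$;*

(iii) *$\{x_n\}$ converges strongly to $P_Zu$.*

*Proof* Translate so that $u=0$, and put $\rho=\|T0\|$. Let $\lambda_n=n/(n+b)$ for $n\ge1$. For $n\le0$ let $\lambda_n=0$ and $x_n=0$. With $z_n=Tx_n$, we then have $y_n=\lambda_nz_n$ and $x=g*y$ on all of $\mathbb Z$. Write
$$v_n=x_n-z_n,\qquad w_n=nv_n/b,\qquad \Delta z_n=z_n-z_{n-1}.$$
The $\ell^2$ norm of a sequence is denoted by $\|\cdot\|_2$, and its Fourier transform is $\sum_nX_n\zeta^n$.

Constants $M$, and those in $O(\cdot)$, may change from line to line. They depend only on $s$, $b$, the objects in Lemma 5 and the parameter $\varepsilon$ of Step 2.

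*Step 1. A polynomial bound.* We show that
$$\|x_n\|+\|z_n\|\le Mn^3\rho,\qquad n\ge1.\tag{7}$$
Fix $J\ge1$. In this step only, run the recursion with $\lambda_n$ replaced by $0$ for $n>J$. This does not change $y_J$. The triples
$$\bar X_n=(x_n,\ rAx_n-rA0,\ \bar z_n),\qquad \bar z_n=\lambda_n(Tx_n-T0),$$
have finite support. By (2), and because $0\le\lambda_n\le1$, the numbers $Q_A(\bar X_n)$, $Q_A(\bar X_n-\bar X_{n-k})$ and $Q_B(\bar X_n)$ are nonnegative.

Moreover $x=g*\bar z+f$, where $f=(g*\lambda)T0$ satisfies $\|f\|_2\le\sqrt J\rho$. Parseval's identity and (5) with $i=1$ give
$$\delta\|\Delta\bar z\|_2^2\le\|\bar z\|_2\|f\|_2+M\|f\|_2^2.$$
Since $\bar z$ is supported in $[1,J]$, we have $\|\bar z\|_2\le J\|\Delta\bar z\|_2$. Hence $\|\bar z\|_2\le MJ^2\|f\|_2$, and so $\|y_J\|\le MJ^3\rho$. Together with Lemma 3(a), this proves (7).

*Step 2. Weighted monotonicity.* Put $\gamma=b/\nu>1$ and $\theta=2\gamma-2$. Fix $0<\varepsilon<\min\{\theta,1/(\theta+10)\}$. For real $N\ge1$ and $t>0$ define
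$$\phi(t)=\frac{t^{\theta-\varepsilon}}{1+t^{1/\varepsilon}},\qquad W(t)=\phi(t/N),\qquad \tau(t)=t\sqrt{W(t)},\qquad \Pi(t)=\frac{\theta W(t)}t-W'(t).$$
Set $\tau(t)=0$ for $t\le0$. Differentiation gives, uniformly in $N$ and for $j=1,2$,
$$|W^{(j)}|\le MW/t^j,\qquad|\tau^{(j)}|\le M\tau/t^j,\qquad \varepsilon W\le t\,\Pi\le(\varepsilon+1/\varepsilon)W.\tag{8}$$
In particular, the values of $W$ at comparable arguments are comparable. All errors will be measured by
$$\mathcal R=N^{\varepsilon-\theta}\rho^2+\sum_{n\ge1}\frac{W(n)e_n}{n^2},\qquad e_n=n^2\|\Delta z_n\|^2+\|z_n\|^2.$$
For fixed $N$ the weight $W(n)$ decays at least as fast as $n^{-10}$, so the series below converge by (7). Also by (7), any fixed number of initial terms in these quadratic estimates contributes $O(N^{\varepsilon-\theta}\rho^2)$.

Let $X_n=X(x_n)$ and $\tilde X_n=(\tilde x_n,\tilde a_n,\tilde z_n)=\tau(n)\Delta X_n$. We claim that, for $Q\in\{Q_A,Q_B\}$ and $1\le k\le L$,
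$$\sum_iQ(\tilde X_{i+1}+\dots+\tilde X_{i+k})\ge-M\mathcal R.\tag{9}$$
Subtract from the left side the sum $\sum_i\tau(i+\frac{k+1}2)^2Q(X_{i+k}-X_i)$, which is nonnegative by (2). With $Q(\cdot,\cdot)$ the associated symmetric bilinear form, the difference is
$$\sum_{|j-n|<k}Q(\Delta X_j,\Delta X_n)\sum_{i=\max(j,n)-k}^{\min(j,n)-1}\Big[\tau(j)\tau(n)-\tau\big(i+\tfrac{k+1}2\big)^2\Big].$$
The points $i+\frac{k+1}2$ in the inner sum are symmetric about $(j+n)/2$. So the terms of order zero and one cancel in the Taylor expansion at that point. By (8), the inner sum is $O(W(n))$ for $n>4L$.

Next,
$$\Delta y_j=\lambda_{j-1}\Delta z_j+(\lambda_j-\lambda_{j-1})z_j=O(\sqrt{e_j}/j),\qquad j\ge1,\tag{10}$$
and $\|\Delta X_n\|\le M\|\Delta x_n\|\le M\sum_{k=1}^L\|\Delta y_{n-k}\|$. The difference is therefore $O(\mathcal R)$, which proves (9).

Put $f=\tilde x-g*\tilde z$. By (9), Parseval's identity and (5) with $i=2$,
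$$\delta\|\Delta\tilde z\|_2^2\le\sum_n\langle\tilde z_n,f_n\rangle+M\|f\|_2^2+M\mathcal R.\tag{11}$$

*Step 3. Evaluation of the right side of (11).* We have $f_n=\sum_kg_kf^k_{n-k}$, where
$$f^k_j=\tau(j+k)\Delta y_j-\tau(j)\Delta z_j,\qquad 0\le k\le L.$$
These vectors vanish for $j\le0$. For $j\ge1$ we have $\lambda_{j-1}=1-b/j+O(j^{-2})$ and $\lambda_j-\lambda_{j-1}=b/j^2+O(j^{-3})$. So (8) and (10) give
$$f_j^k=\tau(j)\Big[\Big(k\frac{\tau'(j)}{\tau(j)}-\frac bj\Big)\Delta z_j+\frac b{j^2}z_j+O\big(j^{-3}\sqrt{e_j}\big)\Big].$$
In particular $\|f^k\|_2^2\le M\mathcal R$.

In the identity $\sum_n\langle\tilde z_n,f_n\rangle=\sum_kg_k\sum_j\langle\tilde z_{j+k},f^k_j\rangle$, replace $\tilde z_{j+k}$ by $\tilde z_j$. The error is $O(\|\Delta\tilde z\|_2\sqrt{\mathcal R})$. Since $\tau^2(\nu\tau'/\tau-b/t)=-\frac\nu2t^2\Pi$, we obtain
$$\sum_n\langle\tilde z_n,f_n\rangle=\sum_{n\ge1}\Big[-\frac\nu2\Pi(n)n^2\|\Delta z_n\|^2+bW(n)\langle z_n,\Delta z_n\rangle\Big]+O\big(\mathcal R+\|\Delta\tilde z\|_2\sqrt{\mathcal R}\big).$$
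Now $2\langle z_n,\Delta z_n\rangle=\|z_n\|^2-\|z_{n-1}\|^2+\|\Delta z_n\|^2$. Summation by parts, (8) and $-W'\le\Pi$ give
$$2\sum_{n\ge1} W(n)\langle z_n,\Delta z_n\rangle\le\sum_{n\ge1}\Pi(n)\|z_n\|^2+M\mathcal R.$$
Inserting these estimates in (11) and using Young's inequality, we find
$$\delta\|\Delta\tilde z\|_2^2+\sum_{n\ge1}\Pi(n)\big(\nu n^2\|\Delta z_n\|^2-b\|z_n\|^2\big)\le M\mathcal R.\tag{12}$$

*Step 4. The basic inequality.* Put $h_n=w_n+z_n+n\Delta z_n/\gamma$. The recursion gives
$$\frac bnh_n=\sum_{k=1}^Lg_k\sum_{j=0}^{k-1}(\Delta z_n-\Delta y_{n-j})+\frac{b^2}{n(n+b)}z_n.$$
Since $\tau(n)(\Delta z_n-\Delta y_{n-j})=\tilde z_n-\tilde z_{n-j}-f^j_{n-j}$, it follows that
$$\sum_{n\ge1} W(n)\|h_n\|^2\le M\big(\|\Delta\tilde z\|_2^2+\mathcal R\big).$$
Divide (12) by $b\gamma$ and use (8). For some constant $\delta_1>0$,
$$\sum_{n\ge1}\Pi(n)\Big[\delta_1n\|h_n\|^2+\|w_n+z_n-h_n\|^2-\frac{\|z_n\|^2}\gamma-\frac{Me_n}n\Big]\le MN^{\varepsilon-\theta}\rho^2.$$
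Here $e_n\le M(\|w_n\|^2+\|z_n\|^2+\|h_n\|^2)$. Beyond a fixed index, the term $\delta_1n\|h_n\|^2$ absorbs all other terms containing $h_n$, by Young's inequality. Thus
$$\sum_{n\ge1}\Pi(n)\Big[\|w_n+z_n\|^2-\frac{\|z_n\|^2}\gamma-\frac Mn\big(\|w_n\|^2+\|z_n\|^2\big)\Big]\le MN^{\varepsilon-\theta}\rho^2.\tag{13}$$

Suppose that $p\in\Omega_T(x_n)$ for $1\le n\le\ell$, where $\ell=\infty$ is allowed. For these $n$,
$$\langle w_n,z_n\rangle\ge-\|p\|\|w_n\|-\frac{sb}{4n}\|w_n\|^2.$$
Insert this in (13). Use (7) for a fixed number of initial terms and for the terms with $n>\ell$. With $c_0=(1-1/\gamma)/2$, we arrive at
$$\sum_{n=1}^{\ell}\Pi(n)\Big[(1-\varepsilon)\|w_n\|^2-2\|p\|\|w_n\|+c_0\|z_n\|^2\Big]\le M\rho^2\Big(N^{\varepsilon-\theta}+\sum_{n>\ell}n^8\Pi(n)\Big).\tag{14}$$

*Step 5. Proof of (i).* For $0<t\le\infty$, convergence of Riemann sums gives
$$\lim_{N\to\infty}\sum_{1\le n\le tN}\Pi(n)=\theta\int_0^t\phi(x)\frac{dx}x-\phi(t).$$
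As $\varepsilon\to0$, the right side tends to $0$ if $t<1$ and to $1$ if $t>1$.

Given $\sigma\in(0,1)$, we can therefore fix $\varepsilon$ so that, for all large $N$, the weights $\Pi(n)$ have sum greater than $1/2$ on $I_N=[(1-\sigma)N,(1+\sigma)N]$ and less than $\sigma/8$ off it. We may also require $(1-\varepsilon)t^2-2t\ge\sigma$ for $t\ge2+\sigma$.

Take $p=P_Z0$ and $\ell=\infty$, and put $d=\|p\|$. Then $\rho\le sd$, and we may assume $d>0$. The bracket in (14) is always at least $-2d^2$. If $\|w_n\|\ge(2+\sigma)d$ throughout $I_N$, then (14) gives
$$\sigma d^2/4\le Ms^2d^2N^{\varepsilon-\theta}.$$
This fails for all $N$ beyond a threshold independent of the data. For such $N$,
$$\min_{1\le n\le(1+\sigma)N}\|v_n\|\le\frac{(2+\sigma)b\,d}{(1-\sigma)N}.$$
Since $\sigma$ is arbitrary and $\|v_1\|\le sd$, part (i) follows.

*Step 6. Proof of (ii).* The inclusion $Z\subset D_T(0)$ is Lemma 3(b). From now on fix the $\varepsilon$ corresponding to $\sigma=1/2$. By Lemma 3(a),
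$$\rho\le\|z_n\|+(s-1)\|x_n\|\le s\|z_n\|+sb\|w_n\|.$$
So for some constant $\delta_2>0$, the bracket in (14) is at least
$$\tfrac14\|w_n\|^2+c_0\|z_n\|^2-4\|p\|^2\ \ge\ \delta_2\rho^2-4\|p\|^2.\tag{15}$$
Choose $N$ large, and then $\ell\ge2N$, so that the right side of (14) is at most $\delta_2\rho^2/4$. These choices do not depend on the data. Since $\sum_{n\le\ell}\Pi(n)>1/2$, we get $\delta_2\rho^2\le8\|p\|^2$ for every $p\in D_T(0)$.

*Step 7. Proof of (iii).* Again let $p=P_Z0$ and $\ell=\infty$. For large $N$ the sum $\sum_n\Pi(n)$ is bounded, and $\Pi(n)\ge1/(MN)$ on $[N,2N]$. So (14) and the first bound in (15) give
$$\sum_{N\le n\le2N}\|v_n\|^2\le M\|p\|^2/N.$$
Hence $\sum_{n\ge1}\|v_n\|^2<\infty$.

Put $m_n=\max_{1\le k\le L}\|y_{n-k}-p\|^2$. Lemma 3(b) gives $\|z_n-p\|^2\le m_n+s\|v_n\|^2$, and so
$$\|y_n-p\|^2\le\max\{\|p\|^2,m_n\}+s\|v_n\|^2.$$
Thus the sequences are bounded and $y_n-x_n\to0$. By Lemma 3(c), all weak cluster points of $\{y_n\}$ lie in $Z$. Consequently $\limsup\langle-p,y_n-p\rangle\le0$. Furthermore,
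$$\|y_n-p\|^2\le\lambda_nm_n+s\|v_n\|^2+2(1-\lambda_n)\langle-p,y_n-p\rangle.$$
Given $\sigma>0$, let $t_n=\max\{m_n-\sigma,0\}$. For large $n$ we have $\|y_n-p\|^2-\sigma\le\lambda_nt_n+s\|v_n\|^2$. Applying this $L$ times gives
$$t_{n+L}\le\lambda_{n+L}t_n+s\sum_{j=n}^{n+L-1}\|v_j\|^2.$$
The errors are summable and $\prod_j\lambda_{n+jL}=0$, so $t_n\to0$. Since $\sigma$ is arbitrary, $y_n\to p$ and $x_n\to p$. □

No deterministic method improves on the constant in (i) as $b\downarrow\mu(s)$. The reduction to polynomials below follows Nemirovsky (1992). The adversary in Step 3 is the one used by Carmon et al. (2020) and Park and Ryu (2022). Step 1 is a variant, for polynomials vanishing at the point considered, of the asymptotic Bernstein inequality of Nagy and Totik (2005).

**Theorem 7** *For every $s\ge2$,*
$$\lim_{N\to\infty}N\,E_N(s)=2\mu(s).$$
*The lower bound holds already for $C=H$ and affine $A$ and $B$. Moreover,*
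$$2\mu(s)\sim\frac{e^{\pi^2\sqrt s/4}}{\pi s}\qquad(s\to\infty).$$

*Proof* The best of $x_1,\dots,x_N$ in (6) is identified by $N$ evaluations. So Theorem 6(i), with $b\downarrow\mu(s)$, gives $\limsup NE_N(s)\le2\mu(s)$.

For the converse write $\mu=\mu(s)$, let $G$ be the conformal map onto $\mathcal E_s$, and put
$$\Gamma=\{1/w:w\in\partial\mathcal E_s\}=\big\{\big(\tfrac s2-(\tfrac s2-1)\cos\omega\big)e^{i\omega}:\omega\in\mathbb R\big\}.$$
Let $\mathcal P_n$ be the set of real polynomials $\varphi$ of degree at most $n$ with $\varphi(1)=0$ and $\varphi'(1)=-1$. Let $\varphi_n\in\mathcal P_n$ minimize $\max_\Gamma|\varphi|$, and call the minimum $\sigma_n$.

*Step 1. We show that $\liminf n\sigma_n\ge2\mu$.* Inside $\Gamma$ we have $|\varphi_n|\le\sigma_n$. The maximum principle for $\zeta^n\varphi_n(1/G(\zeta))$ gives
$$|\varphi_n(\xi)|\le\sigma_n|G^{-1}(1/\xi)|^{-n}$$
outside $\Gamma$. Since $G'(1)=\mu$, the functions $F_n(t)=\varphi_n(1+t/n)/\sigma_n$ satisfy
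$$|F_n(t)|\le(1+o(1))\exp\big(\max\{\operatorname{Re}t,0\}/\mu\big)$$
locally uniformly in $\mathbb C$. They therefore form a normal family.

For any limit function $F$, the entire function $e^{-t/(2\mu)}F(t)$ vanishes at $0$ and is bounded by $e^{|\operatorname{Re}t|/(2\mu)}$. Bernstein's inequality says that an entire function of exponential type at most $\beta$, bounded by $1$ on a line, has derivative bounded by $\beta$ on that line (Boas 1954, Chapter 11). Hence $|F'(0)|\le1/(2\mu)$. As $|F_n'(0)|=1/(n\sigma_n)$, the claim follows.

*Step 2. An affine problem.* Let $n=N+1$. Consider the gradients at $\varphi_n$, along $\mathcal P_n$, of the convex functions $\varphi\mapsto|\varphi(\xi)|^2$ for those $\xi\in\Gamma$ with $|\varphi_n(\xi)|=\sigma_n$. Their convex hull contains $0$, since otherwise there would be a direction decreasing the maximum. So there are $\xi_1,\dots,\xi_m\in\Gamma$ and a unit vector $p\in\mathbb R^m$ with
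$$\sum_jp_j^2|\varphi(\xi_j)|^2\ge\sigma_n^2\qquad\text{for all }\varphi\in\mathcal P_n.\tag{16}$$
Put
$$a_j=\tfrac s2\big(1-\xi_j/|\xi_j|\big),\qquad b_j=(1-a_j)/\xi_j-1.$$
Then $\operatorname{Re}a_j=|a_j|^2/s$, and the equation of $\Gamma$ gives $\operatorname{Re}b_j=0$.

On the real Hilbert space $V=\mathbb C^m$ define $A_0x=\operatorname{diag}(a_j)(x-p)$ and $B_0x=\operatorname{diag}(b_j)(x-p)$. The first operator is $1/s$-inverse strongly monotone and the second is maximal monotone. Their forward–backward mapping with $r=1$ is
$$T_0x=p+\Lambda(x-p),\qquad\Lambda=\operatorname{diag}(\xi_j).$$
Let $V_j$ be the real span of the vectors $\Lambda^i(I-\Lambda)p$ with $0\le i<j$, so that $V_0=\{0\}$. Then $(I-T_0)V_j\subset V_{j+1}$. If $x\in V_N$, then $T_0x-x=\varphi(\Lambda)p$ for some $\varphi\in\mathcal P_{N+1}$. By (16),
$$\|x-T_0x\|\ge\sigma_{N+1},\qquad x\in V_N.\tag{17}$$

*Step 3. Arbitrary methods.* Take $C=H$ and $u=0$. For a real linear isometry $U:V\to H$, the operators $UA_0U^*$ and $UB_0U^*$ have the forward–backward mapping
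$$T=I-U(I-T_0)U^*\in\mathcal T_s.$$
Since $Up\in Z$, we have $d(0,Z)\le1$.

We construct $U$ while the method runs. When the method names its $j$th point $x_j$, the isometry has been defined on $V_{j-1}$. We require all later extensions to send $V_{j-1}^\perp$ into $\{x_1,\dots,x_j\}^\perp$, which is possible in infinite dimensions. This determines $U^*x_j\in V_{j-1}$. Extending $U$ to $V_j$ then determines the answer $Tx_j$.

Treat the output as $x_{N+1}$ and complete $U$. Then $U^*x_{N+1}\in V_N$, and (17) gives $E_N(s)\ge\sigma_{N+1}$. With Step 1, this proves the limit.

*Step 4. Large $s$.* With $q=e^{-2\eta}$, Poisson summation gives
$$\vartheta_4(q)=\sqrt{\frac{\pi}{2\eta}}\sum_{n\in\mathbb Z}e^{-\pi^2(n+1/2)^2/(2\eta)}\sim\sqrt{\frac{2\pi}\eta}\,e^{-\pi^2/(8\eta)}.$$
Insert this and $1/\eta=\sqrt s+O(s^{-1/2})$ in (1). □

We return to common solutions. The half-space $\{z:\|z_n-z\|\le\|x_n-z\|\}$ of Theorem 1 is replaced by the polyhedron of Theorem 6(ii). Computing this polyhedron takes $\ell$ evaluations of the same mapping $T_{r_n}$, and $\ell$ does not depend on $n$.

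**Theorem 8** *Let $\{S_n\}$ be a uniformly closed sequence of quasi-nonexpansive self-mappings of $C$ with $F=Z\cap\bigcap_nF(S_n)\ne\emptyset$. Let $s\ge2$ be arbitrary and fix $b>\mu(s)$. Suppose that $\inf r_n>0$, $r_n\le s\alpha$, $\alpha_n\in[0,1)$ and $\limsup\alpha_n<1$. Then the sequence given by*
$$\begin{cases}x_1\in C_1=C,\\ z_n=T_{r_n}x_n,\\ y_n=\alpha_nz_n+(1-\alpha_n)S_nz_n,\\ C_{n+1}=\{z\in C_n\cap D_{T_{r_n}}(x_n):\|y_n-z\|\le\|z_n-z\|\},\\ x_{n+1}=P_{C_{n+1}}x_1\end{cases}\tag{18}$$
*is well defined and converges strongly to $P_Fx_1$.*

*Proof* Apart from the use of Theorem 6(ii), the argument is that of Zhang and Jiang.

*Step 1. The sequence converges.* The sets $F$ and $C_n$ are closed and convex. Theorem 6(ii) and quasi-nonexpansiveness give $F\subset C_n$ by induction. Hence $\|x_n-x_1\|$ is nondecreasing and at most $d(x_1,F)$. For $m>n$,
$$\|x_m-x_n\|^2\le\|x_m-x_1\|^2-\|x_n-x_1\|^2.$$
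So $x_n\to x^*\in C$, and $\|x^*-x_1\|\le d(x_1,F)$.

*Step 2. The limit is $P_Fx_1$.* Since $x_{n+1}\in C_{n+1}$, Theorem 6(ii) gives
$$\|x_n-z_n\|\le c\|x_n-x_{n+1}\|\to0.$$
Passing to the limit in $(x_n-z_n)/r_n-Ax_n\in Bz_n$ shows that $x^*\in Z$. Also $\|y_n-x_{n+1}\|\le\|z_n-x_{n+1}\|\to0$, so
$$\|z_n-S_nz_n\|=\|z_n-y_n\|/(1-\alpha_n)\to0.$$
Uniform closedness yields $x^*\in F$. By Step 1, $x^*=P_Fx_1$. □

For $s=2$ we have $\Omega_T(x)=\{p:\|Tx-p\|\le\|x-p\|\}$. Theorem 6(ii) then holds with $\ell=1$ and $c=2$, and (18) becomes the algorithm of Theorem 1.

We have not estimated $L$, $\ell$ or $\varepsilon_N$ in general, and we make no claim about the optimal constant for $s<2$.

## Application

Let
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \text{for all }y\in C\}.$$
If $B$ is the normal cone operator of $C$, then $Z=VI(C,A)$ and $T_r=P_C(I-rA)$. Theorems 6 and 8 give the following.

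**Corollary 9** *Let $A:C\to H$ be $\alpha$-inverse strongly monotone with $VI(C,A)\ne\emptyset$. Let $s\ge2$ and $b>\mu(s)$.*

(a) *For $0<r\le s\alpha$, iteration (6) with $T=P_C(I-rA)$ stays in $C$ and converges strongly to $P_{VI(C,A)}u$. It satisfies*
$$\min_{1\le n\le N}\|x_n-P_C(x_n-rAx_n)\|\le\frac{2b+\varepsilon_N}N\,d\big(u,VI(C,A)\big).$$

(b) *Under the hypotheses of Theorem 8, algorithm (18) with $T_{r_n}=P_C(I-r_nA)$ converges strongly to the projection of $x_1$ onto $VI(C,A)\cap\bigcap_nF(S_n)$.*

The lower bound in Theorem 7 uses operators $B$ with skew linear part. We therefore do not assert that the constant in (a) is optimal among variational inequalities.

## Examples

The first example uses a point reflection, the mapping underlying the examples of Zhang and Jiang. It shows that the intermediate point cannot be dispensed with.

**Example 10** Let $C=H$, $B=0$ and $r\ge2\alpha$. For $p\in H$ put
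$$Ax=\tfrac2r(x-p),\qquad Sx=2p-x.$$
Then $A$ is $\alpha$-inverse strongly monotone, $S$ is nonexpansive, and $p$ is the only common solution. But $T_r=S$, so $ST_r=I$ for every $p$. No method that sees only $ST_r$ can find the solution for all $p$. Once $T_r$ and $S$ are seen separately, Theorem 8 applies for every $r$.

The second example shows why one-step averaging does not suffice.

**Example 11** Let $s>4$. For small $\omega\ne0$, the point
$$\xi=\big(\tfrac s2-(\tfrac s2-1)\cos\omega\big)e^{i\omega}\in\Gamma$$
has $\operatorname{Re}\xi>1$. By Step 2 of Theorem 7, the mapping $Tx=\xi x$ on $\mathbb C=\mathbb R^2$ belongs to $\mathcal T_s$, with $Z=\{0\}$. Here $I-T$ is not monotone. Every iteration $x_{n+1}=(1-t_n)x_n+t_nTx_n$ with $t_n\ge0$ satisfies $|x_{n+1}|\ge|x_n|$, whereas (6) converges to $0$.

**Example 12** The table compares the optimal constant from (1) with the constant $4/(4-s)$ obtained by relaxing $T$ and applying Halpern's iteration.

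| $s=r/\alpha$ | $2$ | $3$ | $4$ | $10$ | $100$ |
|---|---|---|---|---|---|
| $4/(4-s)$ | $2$ | $4$ | not applicable | not applicable | not applicable |
| $2\mu(s)$, rounded | $2$ | $3.26$ | $5.13$ | $45.4$ | $1.4\times10^8$ |

The optimal constant is analytic in $s$ for $s>2$. In particular, it has no singularity at $r=4\alpha$, where conical averagedness is lost.
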